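# Asking for Full Explanations May Backfire When XAI Is Optional: Short Proofs and a Correction for a Duopoly Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

The main theorem of Mohammadi, Malik, Derdenger and Srinivasan (2022) says that asking an AI duopoly for full explanations can be suboptimal under mandatory and optional regulation, for each of four objectives. We show that the theorem cannot be proved at full strength for pure-strategy subgame-perfect equilibrium, because under a mandate full explanations are always optimal in their model. We then give short proofs of what remains. Under optional regulation with a common explanation method, there is a market in which every equilibrium at a partial level beats every equilibrium at the full level on all four objectives. With different methods, the comparison holds for suitably selected equilibria. Finally, all cases of the original statement hold if the policy-maker is confined to levels that pass an explicit restriction on market structures. No simulation or computer algebra is needed.

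## 1. Introduction

Regulators increasingly expect firms to explain the decisions of their Artificial Intelligence (AI) systems. How much eXplainable AI (XAI) should they ask for? Mohammadi et al. (2022), henceforth MMDS, study this question in a duopoly. Their Theorem 3 asserts that full explanations are sometimes suboptimal in each of sixteen cases, formed from two configurations of XAI methods, two regulatory regimes and four objectives. Their argument solves twelve scenarios, maps the parameter regions of each, and compares welfare under optional XAI by simulation at 40,000 points.

This paper looks for a simpler argument. It falls short of the unrestricted statement, because **the mandatory half of that statement is false** for pure-strategy subgame-perfect equilibrium. When both firms explain fully, the cost of misfit drops out of every payoff. What remains is an ordinary quality duopoly in which both firms are profitable, and no partial mandate does better.

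Under optional XAI with a common method, we confirm the conclusion in a strong form: **a single example settles all four objectives, whichever equilibrium is played**. The proof turns on one comparison, between the profit of the low-quality firm when both firms explain and its profit when it opts out. For different methods we obtain a weaker result, which depends on equilibrium selection.

We also identify a rule, modeled on the way MMDS discard market structures, under which **all sixteen cases follow from one argument**. The rule is an additional assumption, and our first result shows that some such assumption is needed.

## 2. Background

### 2.1. Scope

We examine the September 2022 preprint. According to its abstract, the later *Marketing Science* version takes consumer surplus as the objective. We make no claim about that version. We know of no other proof or correction of the preprint's theorem.

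### 2.2. Literature

We draw on three lines of research. The first is product differentiation. Lemma 2 is the classical argument that firms separate in quality to soften price competition (Shaked and Sutton, 1982). Splitting two-dimensional demand according to the position of the indifference line goes back to Neven and Thisse (1990), Vandenbosch and Weinberg (1995), and Wattal et al. (2009). Dos Santos Ferreira and Thisse (1996) let firms choose transportation rates, which is the role XAI plays here.

The second line uses log-concavity to solve pricing games (Caplin and Nalebuff, 1991), and Lemma 1 is an instance of that method. The only result we use without proof is the following: if a density $f$ on an interval is log-concave, then so are its distribution function $F$ and $1-F$ (Bagnoli and Bergstrom, 2005).

The third and closest is MMDS itself. The model, the fairness criteria, the profits in Lemma 2 and those of candidate E in Lemma 3 are theirs. So is the idea of comparing the low-quality firm's profits across these two outcomes. We rederive everything we use.

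## 3. Theoretical Model

Customers $(x,\theta)$ are uniform on $[0,1]^2$, and each buys one unit. Omitting the constant reservation value, the utility from firm $i$ and the profit of firm $i$ are

$$u_i=\theta q_i-p_i-t(1-\xi_i)|x-e_i|,\qquad \pi_i=p_id_i-\beta q_i^2 .$$

Here $q_i\ge0$ is quality, $p_i\ge0$ is price, $d_i$ is demand, $\xi_i\in[0,1]$ is the XAI level, and $t,\beta>0$. Firms use either the same XAI method ($e_1=e_2=1/2$) or different methods ($e_1=0$, $e_2=1$).

Multiplying qualities, prices and payoffs by $\beta$ turns $(\beta,t)$ into $(1,\beta t)$. **We therefore set $\beta=1$, so that $t$ stands for $\beta t$.**

### 3.1. The Games

The policy-maker announces a level $\xi$. Under **mandatory** XAI, $\xi_1=\xi_2=\xi$. Under **optional** XAI, the firms simultaneously choose $\xi_i\in\{0,\xi\}$. They then choose qualities simultaneously, and finally prices simultaneously.

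*Equilibrium* always means pure-strategy subgame-perfect equilibrium. We call the firm with higher quality the *leader* and its rival the *follower*. Either firm may lead.

### 3.2. The Policy-Maker's Problem

The four objectives are:

- total welfare $W$, the sum of profits and customer utility;
- the number of firms that offer XAI;
- the average XAI level $d_1\xi_1+d_2\xi_2$;
- XAI fairness, which is *vertical* when $\xi_1=\xi_2$ and also *horizontal* when $\xi_1=\xi_2=1$.

One outcome **beats** another if it is strictly better on all four. For fairness, this means that it meets more of the two criteria.

### 3.3. Market Structures

Following MMDS, an outcome is *market E* if there is an indifferent customer for every $\theta$, and *market Q* if there is one for every $x$. Prices can be found without separating these cases. Firm 1's advantage at equal prices is

$$Z=\theta(q_1-q_2)+s,\qquad s=t(1-\xi_2)|x-e_2|-t(1-\xi_1)|x-e_1| .$$

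The variable $s$ is uniform on a possibly degenerate interval that contains $0$ and has width $w\le2t$. Put $m=\mathbb EZ$, and let $L$ and $\ell$ be the larger and smaller of $|q_1-q_2|$ and $w$.

If $L=0$, Bertrand competition gives zero revenues. Otherwise $Z$ has a symmetric trapezoidal density $f$, equal to $1/L$ on $|z-m|\le(L-\ell)/2$. Write $F$ for its distribution function, $c=p_1-p_2$ for the price gap, and $R_i=p_id_i$ for revenue.

**Lemma 1. Prices**

If $L>0$, the price equilibrium is unique. It is given by the unique $c$ in the interior of the support of $Z$ that satisfies

$$c=\frac{1-2F(c)}{f(c)},\qquad\text{with}\quad p_1=\frac{1-F(c)}{f(c)},\quad p_2=\frac{F(c)}{f(c)}. \tag{3.1}$$

Revenues satisfy $R_i\le L/4+|m|$. If $|m|\le3(L-\ell)/2$, then

$$c=\frac{2m}{3},\qquad d_1=\frac12+\frac{m}{3L},\qquad R_i=Ld_i^2. \tag{3.2}$$

The proof is in Appendix A1.

**Lemma 2. Competition in Quality Alone**

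If $s\equiv0$, the quality equilibria are $(2/9,0)$ and $(0,2/9)$. The leader earns $4/81$ and the follower $2/81$. Welfare equals $4/81$ minus the average misfit cost.

*Proof.* With a quality gap $D$, Eq. 3.2 gives revenues $4D/9$ and $D/9$. Equal qualities are not an equilibrium: a firm would drop a positive quality to zero, or raise a zero quality slightly. Hence the follower chooses $0$, and the leader maximizes $4D/9-D^2$ at $D=2/9$.

Overtaking the leader with quality $r$ yields $4(r-2/9)/9-r^2\le-4/81$, so this is an equilibrium. The leader serves $\theta>1/3$, and the net surplus from quality is $\frac29\cdot\frac49-\frac4{81}=\frac4{81}$. ■

## 4. Regulated XAI

### 4.1. Optional XAI

Suppose that one firm, $A$, adopts XAI and the other, $N$, does not. Put $\Delta=q_A-q_N$. With the same method, the advantage of $A$ is

$$Z=\Delta\theta+hy, \tag{4.1}$$

where $h=t\xi/2$ and $y=|2x-1|$ is uniform on $[0,1]$. With different methods and $\xi=1$, Eq. 4.1 holds with $h=t$ and $y=|x-e_N|$.

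**Lemma 3. One Adopter**

For $h\ge1/4$, every equilibrium of the subgame in Eq. 4.1 is one of two candidates:

- **E:** $\;d_N=\dfrac{12h-1}{36h-2}$, $\;q_i=d_i/6$, and $\pi_i=d_i^2(h-1/36)$.
- **C:** $\;d_N=1/4$, $\;q_N=0$, $\;q_A=q:=(81h/2048)^{1/3}$, $\;c=32q^2/9$, $\;\pi_A=3q^2$, and $\pi_N=4q^2/9$.

In an equilibrium of type C, firm $N$ serves a triangular corner of the $(y,\theta)$ square, and the outcome is neither market E nor market Q. Candidate C is an equilibrium for $h=3/10$ and for $h=1/3$.

The proof is in Appendix A2.

#### 4.1.1. Firms Using the Same XAI Method

**Proposition 1.**

Let XAI be optional, let firms use the same method, and let $t=2/3$. Equilibria exist at $\xi=9/10$ and at $\xi=1$. Every equilibrium at $\xi=9/10$ beats every equilibrium at $\xi=1$.

The intuition is that opting out differentiates a firm from its rival, and does so more strongly when the standard is high. At the full level, the follower prefers this to competing in quality alone.

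*Proof.* Here $h=\xi/3$. Table 1 evaluates Lemma 3. The benchmark is the follower's profit in Lemma 2, $2/81=0.02469\ldots$

Table 1. Profits with one adopter (rounded)

| $\xi$ | $h$ | E: $(\pi_A,\pi_N)$ | C: range of $q$ | C: $(\pi_A,\pi_N)$ | In both candidates |
|---|---|---|---|---|---|
| $9/10$ | $3/10$ | $(0.135,\ 0.0238)$ | $(0.228,\ 0.229)$ | $(0.156,\ 0.0231)$ | $\pi_N<2/81$ |
| $1$ | $1/3$ | $(0.150,\ 0.0275)$ | $(0.236,\ 0.237)$ | $(0.167,\ 0.0248)$ | $\pi_N>2/81$ |

The closest comparison is $4(0.236)^2/9>0.0247>2/81$. In all cases $\pi_A>4/81$. Whenever the firms make the same adoption decision, Lemma 2 applies.

*At $\xi=9/10$, both firms adopt.* If neither adopts, each gains by adopting. If one adopts, the other gains by joining it, since $\pi_N<2/81$. If both adopt, the same inequality shows that neither gains by leaving. So equilibria exist, and each has two adopters, average level $9/10$, vertical fairness, and

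$$W=\frac4{81}-\frac{t(1-\xi)}4=\frac4{81}-\frac1{60}>0.032 .$$

*At $\xi=1$, exactly one firm adopts.* If the decisions agree, the follower gains by switching. Adoption by firm 1 alone is an equilibrium when firm 1 leads in both symmetric subgames and C is played in the others. So equilibria exist, and each has one adopter, average level $7/10$ or $3/4$, and neither kind of fairness.

It remains to bound welfare at $\xi=1$. Since $A$ causes no misfit,

$$W=q_A/2-q_A^2-q_N^2-\mathbb E[Z;\,Z<c].$$

In E, we have $(q_A,q_N)=(7/60,3/60)$, $Z\ge y/3$ and $d_N=3/10$. The expectation is thus at least $\frac13\cdot\frac12(3/10)^2=0.015$, and $W\le19/450-0.015<0.03$.

In C, the density of $Z$ is proportional to $z$ on $[0,c]$ and has mass $1/4$ there. The expectation is $c/6=16q^2/27$, and

$$W=\frac q2-\frac{43q^2}{27}<\frac{0.237}{2}-\frac{43(0.236)^2}{27}<0.03 .\qquad ■$$

#### 4.1.2. Firms Using Different XAI Methods

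**Proposition 2.**

Let XAI be optional and let firms use different methods. For every sufficiently small $t$, some equilibrium at a level $\xi<1$ beats some equilibrium at $\xi=1$.

The intuition is that a leader may decline to explain if it expects to lose its lead by doing so. The proof is in Appendix A3. The selection matters: for these $t$, the level $\xi=1$ also has an equilibrium in which both firms adopt.

### 4.2. Mandatory XAI

**Proposition 3.**

Let XAI be mandatory. For every $t>0$ and either configuration of methods, an equilibrium exists at $\xi=1$, and both firms earn positive profits in it. Every such equilibrium maximizes all four objectives over all levels and all equilibria.

*Proof.* At $\xi=1$ there is no misfit, so Lemma 2 gives existence, positive profits and $W=4/81$. Two adopters, average level $1$ and both kinds of fairness are the best possible values of the other objectives.

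Now let $a=t(1-\xi)>0$. With the same method, Lemma 2 gives $W=4/81-a/4$. With different methods, label the firms so that $D=q_1-q_2\ge0$. If $D\le3a$, the average misfit is at least $a\,\mathbb E\min(x,1-x)=a/4\ge D/12$. Hence

$$W\le\frac{q_1}{2}-\frac D{12}-q_1^2-q_2^2=\Big(\frac{5q_1}{12}-q_1^2\Big)+\Big(\frac{q_2}{12}-q_2^2\Big)\le\frac{26}{576}<\frac4{81}.$$

If $D>3a$, the follower's revenue is $D/9$ by Eq. 3.2, so $q_2=0$ in equilibrium. Eq. A.2 then gives

$$W=\frac{4D}9-D^2-\frac a2+\frac{a^2}{6D}, \tag{4.2}$$

which is again below $4/81$. ■

MMDS reach the opposite conclusion because their Table 5 allows market Q under a mandate only when $\beta t<4/(9\xi)$. That condition cannot be necessary at $\xi=1$, where no payoff depends on $t$.

## 5. Regulatory Insights

In what sense does the whole original statement hold? MMDS recognize only markets E and Q, have the policy-maker avoid levels with no recognized equilibrium, and carry feasibility conditions from the optional regime over to the mandatory one. The following definition is our formalization of these practices. It does not reproduce their numerical thresholds.

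Call $\xi$ **admissible** if each adoption profile in $\{0,\xi\}^2$ has a continuation equilibrium that is market E or market Q.

**Proposition 4.**

Let $t=1/2$ with the same method, or $t=1/4$ with different methods. Then $\xi=0$ is admissible and $\xi=1$ is not.

*Proof.* At $\xi=1$, the one-adopter subgame has $h=1/4$ in both cases. By Lemma 3, only candidate E could qualify. It has $q_N=1/21$ and $\pi_A=50/441<0.114$. If $A$ deviates to $\Delta=0.18$, Table 2 gives it revenue $0.16875$ at a cost below $0.23^2$. Its profit then exceeds $0.115$, so E is not an equilibrium.

At $\xi=0$ with the same method, Lemma 2 gives market Q. With different methods, we check that $q_1=q_2=1/12$, which gives market E and revenues $1/8$, is an equilibrium. Changing one quality by $\delta\ge-1/12$ adds $\delta/6+\delta^2$ to cost.

- If $\delta\le3/8$, it adds $\delta/6+\delta^2/18$ to revenue, by Eq. 3.2.
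- If $\delta>3/8$, it adds at most $\delta/2+\frac14\max(0,\delta-\frac12)$, by the bound in Lemma 1. This is less than $\delta/2+\delta(\delta-\frac13)=\delta/6+\delta^2$.

Neither deviation is profitable. ■

A policy-maker confined to admissible levels therefore does not choose $\xi=1$ in these markets, whatever the regime or objective. This conclusion comes from the restriction and does not show economic harm. Indeed, Lemma 3 exhibits equilibria outside markets E and Q, contrary to Lemma 1 of MMDS.

## 6. Conclusion

Propositions 1–4 give the following corrected form of Theorem 3 of MMDS.

**Theorem 1.**

Consider pure-strategy subgame-perfect equilibria of the model in Section 3, with its four objectives.

1. **Optional XAI.** For each configuration of methods, there are parameters at which an equilibrium with partial explanations is strictly better on all four objectives than an equilibrium at $\xi=1$. With the same method and $\beta t=2/3$, this holds for every equilibrium at $\xi=9/10$ and every equilibrium at $\xi=1$.
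2. **Mandatory XAI.** If all levels are available, $\xi=1$ is optimal for all parameters, both configurations and all four objectives.
3. **Restricted levels.** If only admissible levels are available, then in each of the sixteen cases there are parameters at which $\xi=1$ is excluded, and hence not optimal, while a lower level is available.

## 7. Suggestions for Future Work

We have not determined whether, under optional XAI with different methods, a partial level can improve on the *best* equilibrium at $\xi=1$. It would also be useful to learn which additions to the model, such as entry costs, restore the conclusion for mandates.

# Appendix: Remaining Proofs

## A1. Proof of Lemma 1

Some firm is strictly preferred at equal prices by a positive mass of customers, so its equilibrium revenue and price are positive. Since $0$ lies in the support of $Z$, its rival can earn positive revenue by charging half that price. Thus both firms have positive prices and demands, $c$ is interior, and the first-order conditions are Eq. 3.1.

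The density is concave on its support, hence log-concave. So $F/f$ is nondecreasing and $(1-F)/f$ is nonincreasing. The continuous function $c-(1-2F(c))/f(c)$ is therefore strictly increasing. It is negative near the lower end of the support and positive near the upper end, so it has exactly one zero.

Firm 1's marginal revenue has the sign of $(1-F)/f-p_1$, which decreases in $p_1$. The same reasoning applies to firm 2. Hence Eq. 3.1 gives global best replies.

For the bound, assume $m\ge0$ by symmetry. By Eq. 3.1, $c$ has the sign of $m-c$, so $c\le m$. Then

$$R_2=\frac{F(c)^2}{f(c)}\le\frac{F(m)^2}{f(m)}=\frac L4,\qquad R_1=R_2+c\le\frac L4+m.$$

Finally, if $|m|\le3(L-\ell)/2$, then $c=2m/3$ lies on the flat part of the density. There $F(c)=1/2+(c-m)/L$, so $c$ solves Eq. 3.1 and Eq. 3.2 follows. ■

We record one special case. Let firm 1 lead by $D>0$, put $g=2\mathbb Es$, and suppose that $|D+g|\le3(D-w)$. Then $L=D$, $c=(D+g)/3$, and

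$$R_{\text{leader}}=\frac{(4D+g)^2}{36D},\qquad R_{\text{follower}}=\frac{(2D-g)^2}{36D}. \tag{A.1}$$

Given $s$, the variable $Z$ is uniform on $[s,s+D]$, and this interval contains $c$. Therefore

$$\mathbb E[Z;\,Z>c]=\frac{\mathbb E(D+s)^2-c^2}{2D}. \tag{A.2}$$

If $q_2=0$, welfare is this quantity minus $D^2$ and minus $t(1-\xi_2)\,\mathbb E|x-e_2|$.

## A2. Proof of Lemma 3

Table 2 lists the revenues. The first and last rows follow from Eq. 3.2. In the middle row, $c=\sqrt{h\Delta/2}\le\min(h,\Delta)$. Thus $F(c)=c^2/(2h\Delta)=1/4$ and $f(c)=1/(2c)$, so $c$ solves Eq. 3.1.

Table 2. Revenues with one adopter

| Range | $R_A$ | $R_N$ |
|---|---|---|
| $-h\le\Delta\le h/2$ | $(4h+\Delta)^2/(36h)$ | $(2h-\Delta)^2/(36h)$ |
| $h/2\le\Delta\le2h$ | $\frac98\sqrt{h\Delta/2}$ | $\frac18\sqrt{h\Delta/2}$ |
| $\Delta\ge2h$ | $(4\Delta+h)^2/(36\Delta)$ | $(2\Delta-h)^2/(36\Delta)$ |

### A2.1. The Candidates

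**(i) $\Delta\le-h$.** Here $N$ leads by $D=-\Delta\ge h$, and Eq. A.1 applies with $g=-h$. Compared with matching $q_A$, firm $N$ gains at most

$$\frac{(4D-h)^2}{36D}-\frac h9-D^2\le\frac{4D}9-D^2-\frac{11h}{36}\le\frac4{81}-\frac{11h}{36}<0 .$$

So $N$ is not playing a best reply.

**(ii) $\Delta\ge2h$.** The one-sided slopes of $R_A$ are at most $4/9$, while marginal cost is $2q_A\ge1$. So $A$ gains by lowering its quality.

**(iii) $\Delta=h/2$.** The slope of $R_A$ jumps upward from $1/4$ to $9/16$. Since $q_A>0$, this is not a maximum for $A$.

**(iv) $-h<\Delta<h/2$.** Each firm's marginal revenue from quality is $d_i/3>0$, so $q_i=d_i/6$. Subtracting gives $\Delta=(h+\Delta)/(18h)$, that is, $\Delta=h/(18h-1)$. Together with $d_N=(2h-\Delta)/(6h)$ and $R_i=hd_i^2$, this is candidate E.

**(v) $h/2<\Delta<2h$.** Revenue $R_N$ decreases in $q_N$, so $q_N=0$. The first-order condition for $A$ is $R_A=4q_A^2$. Together with $R_A=9c/8=9R_N$ and $c^2=hq_A/2$, this is candidate C. Since $c<\min(h,\Delta)$, no indifferent customer has $\theta=1$ or $y=1$. The outcome is therefore neither market E nor market Q.

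### A2.2. Existence

Let $h\in\{3/10,1/3\}$ and consider C. The bounds in Table 1 give $h/2<q<2h$. We use the identity

$$\max_{r\in\mathbb R}\Big[\frac{(b+r)^2}{36h}-r^2\Big]=\frac{b^2}{36h-1}.$$

The profit of $A$ is concave on $[h/2,2h]$, stationary at $q$, and decreasing beyond $2h$. On $[0,h/2]$ it is at most $16h^2/(36h-1)$. For the two values of $h$, this is below $0.147$ and $0.162$ respectively, and hence below $\pi_A$.

For $N$, raising quality while $\Delta\ge h/2$ lowers revenue and adds cost. Moving to $-h\le\Delta\le h/2$ yields at most

$$\frac{(2h-q)^2}{36h-1}<\frac{0.44^2}{9.8}<0.02<\pi_N .$$

By (i), moving further is worse than matching $q_A$. ■

## A3. Proof of Proposition 2

**Step 1: for small $t$, either firm can lead after any adoption profile.** We have $w\le2t$ and $|g|\le t$, so Eq. A.1 holds for all quality gaps of at least $4t$. For smaller gaps, revenues are $O(t)$ by Lemma 1. All revenues are thus within $O(t)$ of those in the proof of Lemma 2, uniformly in qualities and XAI levels.

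It follows that a best reply $D$ to quality $0$ exists and tends to $2/9$ as $t\to0$. Its first-order condition is

$$D=\frac29-\frac{g^2}{72D^2}.$$

Quality $0$ is in turn a best reply to $D$. A quality in $(0,D-4t]$ lowers the follower's revenue in Eq. A.1. A quality $r>D-4t$ yields at most

$$\frac{4(r-D)}9-r^2+O(t)\le\frac4{81}-\frac{4D}9+O(t)<0 .$$

We use these continuation equilibria throughout, and let a firm that deviates at the adoption stage become the follower. If the adoption decisions agree, then $g=0$ and the profits are exactly $4/81$ and $2/81$.

**Step 2: both firms can adopt at any $\xi>0$.** A firm that opts out faces $g=t\xi>0$ and earns $(2D-g)^2/(36D)<D/9\le2/81$. Joint adoption is therefore an equilibrium. By Eq. 4.2 with $D=2/9$, its welfare tends to $4/81$ as $\xi\to1$.

**Step 3: the follower alone can adopt at $\xi=1$.** Here $g=-t$. The leader earns $4/81-O(t)$, and the follower earns at least $(D+t)/9=2/81+t/9-O(t^2)$. For small $t$, both exceed the deviation payoff $2/81$, so this is an equilibrium. By Eq. A.2,

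$$W=\frac{4D}9-D^2-\frac{7t}{18}+\frac{t^2}{9D}<\frac4{81}.$$

This equilibrium has one adopter, average level $1/3+O(t)$, and neither kind of fairness. The equilibrium of Step 2 beats it once $\xi<1$ is close enough to $1$. ■

## References

Bagnoli, M., Bergstrom, T., 2005. Log-concave probability and its applications. *Economic Theory* 26, 445–469.

Caplin, A., Nalebuff, B., 1991. Aggregation and imperfect competition: On the existence of equilibrium. *Econometrica* 59, 25–59.

Dos Santos Ferreira, R., Thisse, J.-F., 1996. Horizontal and vertical differentiation: The Launhardt model. *International Journal of Industrial Organization* 14, 485–506.

Mohammadi, B., Malik, N., Derdenger, T., Srinivasan, K., 2022. Regulating eXplainable Artificial Intelligence (XAI) may harm consumers. arXiv:2209.03499. Later version in *Marketing Science*, doi:10.1287/mksc.2022.0396.

Neven, D., Thisse, J.-F., 1990. On quality and variety competition. In: *Economic Decision-Making: Games, Econometrics and Optimisation*. North-Holland.

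Shaked, A., Sutton, J., 1982. Relaxing price competition through product differentiation. *Review of Economic Studies* 49, 3–13.

Vandenbosch, M.B., Weinberg, C.B., 1995. Product and price competition in a two-dimensional vertical differentiation model. *Marketing Science* 14, 224–249.

Wattal, S., Telang, R., Mukhopadhyay, T., 2009. Information personalization in a two-dimensional product differentiation model. *Journal of Management Information Systems* 26(2), 69–95.
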